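# ONE POLYNOMIAL, TWO CIRCLES: A SHORT PROOF OF UNIFORM COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of SparseBank bounds the largest prediction error of least squares under sampling from a design of bounded leverage. Its original proof cites the matrix Chernoff inequality, in a version that rests on Lieb's concavity theorem. We give a self-contained proof of about one page, with the same sample threshold, error radius, and confidence. A random matrix product, averaged over the event that the Gram matrix is too small, defines one scalar polynomial. Bounding this polynomial on two circles bounds the probability of the event. The argument uses no matrix exponential, matrix logarithm, or trace inequality. Its only tool from complex analysis is the maximum modulus principle.

## 1 INTRODUCTION

A table of utilities with known linear features can be estimated from a few noisy entries. SparseBank (Anonymous, 2026) samples entries from a fixed design, fits ordinary least squares (OLS), and selects workflows using the fitted table. Its Theorem 1 says that all entries are then accurate simultaneously.

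That theorem has an easy part and a hard part. Given the sampled entries, each prediction error is a weighted sum of independent noises, so a scalar tail bound applies. The hard part is to show that the sampled Gram matrix is at least half its mean in every direction. The direction in which it could fail depends on the sample, and the summands do not commute. The original proof handles this by citing Tropp (2012).

Our contribution is a direct proof of the hard part. A sum of matrices is the derivative of an ordered product, whether or not the matrices commute. The second moment of that product can be bounded one factor at a time. The maximum modulus principle links the derivative to the second moment. The resulting inequality is known; the contribution is the proof.

## 2 RELATED WORK

**Trace exponentials.** Ahlswede & Winter (2002) derive matrix Chernoff bounds from the Golden–Thompson inequality, whose proofs are surveyed by Forrester & Thompson (2014). Tropp (2012) obtains more general bounds from Lieb's theorem, and the recent exposition of Tropp (2026) follows the same method. These arguments estimate the trace of the exponential of a random sum. That quantity does not appear here.

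**Elementary matrix concentration.** Mackey et al. (2014) avoid both Golden–Thompson and Lieb by using exchangeable pairs and a mean value trace inequality. Theirs is the most elementary earlier route we know to the constant in SparseBank's theorem, and Section 6 compares it with ours. Tropp (2015) gives an elementary moment argument for the expected norm of a random sum.

**Complex interpolation.** The closest ideas are those of Sutter et al. (2017) and Garg et al. (2018). They consider a matrix product with a complex parameter, bounded by one on part of a boundary and measured in a Schatten norm on the rest. This gives multi-matrix Golden–Thompson inequalities, which Garg et al. apply to concentration. We borrow the two-boundary idea. Applying it to one averaged scalar polynomial removes the need for Schatten-norm interpolation, boundary measures, and the Lie–Trotter formula. Our auxiliary function $|f(\zeta)|/|\zeta|^\beta$ comes from the classical proof of Hadamard's three-circles theorem.

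**Random products and conditioning.** Our second-moment recursion is the standard one for the randomized Kaczmarz method (Strohmer & Vershynin, 2009); see also Huang et al. (2020, Section 2.3). Conditioning on the tail event appears in the combinatorial proof of the scalar Chernoff bound by Impagliazzo & Kabanets (2010). We are not aware of an earlier proof that combines these ingredients as below.

## 3 PROBLEM FORMULATION

We keep the notation of Anonymous (2026). A finite set $\mathcal E$ contains $M$ query–workflow pairs $e=(i,k)$, called edges. Edge $e$ has a fixed feature $z_e\in\mathbb R^d$ and mean utility $\mu_e=z_e^\top\theta^\star$. A probability distribution $\pi$ on $\mathcal E$ satisfies, for some $\kappa\ge1$,

$$\Sigma:=\sum_{e\in\mathcal E}\pi_ez_ez_e^\top\succ0,\qquad \max_{e\in\mathcal E}z_e^\top\Sigma^{-1}z_e\le L:=\kappa d. \tag{1}$$

Draw $E_1,\dots,E_m$ independently from $\pi$ and observe $Y_t=\mu_{E_t}+\xi_t$. Given $E_{1:m}=(E_1,\dots,E_m)$, the noises are independent and, for some $\sigma\ge0$,

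$$\mathbb E[\exp(\lambda\xi_t)\mid E_{1:m}]\le\exp(\lambda^2\sigma^2/2)\qquad(\lambda\in\mathbb R). \tag{2}$$

The matrix $X$ has rows $z_{E_t}^\top$, and its Gram matrix is $V=X^\top X$. The OLS predictions are $\widehat\mu_e=z_e^\top X^\dagger Y$, where $X^\dagger$ is the pseudoinverse.

For the downstream decision, fix a probability vector $(w_i)$ on queries and known penalties $\alpha c_k$. A bank $S$ is a nonempty set of workflows from a fixed feasible family, and a route $r$ maps queries into $S$. Their values are

$$R(S,r)=\sum_i w_i\big(\mu_{i,r(i)}-\alpha c_{r(i)}\big),\qquad F(S)=\max_r R(S,r).$$

Replacing $\mu$ by $\widehat\mu$ defines $\widehat R$ and $\widehat F$. Let $S^\star$ maximize $F$, let $\widehat S$ maximize $\widehat F$ to within $\eta\ge0$, and let $\widehat r$ maximize $\widehat R(\widehat S,\cdot)$.

## 4 THE POLYNOMIAL

### 4.1 NORMALIZATION AND THE FAILURE EVENT

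Set

$$A_t=\frac1L\,\Sigma^{-1/2}z_{E_t}z_{E_t}^\top\Sigma^{-1/2},\qquad \beta=\frac{m}{2L}.$$

The matrices $A_t$ are independent, and (1) gives

$$0\preceq A_t\preceq I,\qquad \mathbb EA_t=I/L. \tag{3}$$

Let $\mathcal B$ be the event that $V\succeq\frac m2\Sigma$ fails, or equivalently that $\sum_tA_t\succeq\beta I$ fails. For each sample $E_{1:m}$ in $\mathcal B$, choose a unit vector $v\in\mathbb R^d$ with

$$\sum_{t=1}^m v^\top A_tv<\beta. \tag{4}$$

There are finitely many samples, so the choice raises no measurability question.

### 4.2 AVERAGING A PRODUCT OVER FAILURES

For $\zeta\in\mathbb C$, let $P_0(\zeta)=I$ and $P_t(\zeta)=\big(I+(\zeta-1)A_t\big)P_{t-1}(\zeta)$. When $\Pr(\mathcal B)>0$, define

$$f(\zeta)=\mathbb E\big[v^\top P_m(\zeta)\,v\ \big|\ \mathcal B\big]. \tag{5}$$

This is a deterministic polynomial with real coefficients. The product rule and (4) give

$$f(1)=1,\qquad f'(1)=\mathbb E\Big[\sum_{t=1}^m v^\top A_tv\ \Big|\ \mathcal B\Big]<\beta. \tag{6}$$

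## 5 THEORY

We state the completion theorem, outline its proof, and record its consequence for decisions. Appendix A contains the full arguments.

**Theorem 1** (Uniform completion; Anonymous, 2026, Theorem 1)**.** *In the setting of Section 3, let $0<\delta<1$ and*

$$m\ge8\kappa d\log(2d/\delta). \tag{7}$$

*With probability at least $1-\delta$,*

$$\max_{e\in\mathcal E}|\widehat\mu_e-\mu_e|\le r_m(\delta):=2\sigma\sqrt{\frac{\kappa d\log(4M/\delta)}{m}}. \tag{8}$$

The proof examines $f$ on two circles. On $|\zeta|=1$, every factor is a contraction, so $|f|\le1$. On $|\zeta|^2=1/2$, every factor shrinks vectors on average, so $\Pr(\mathcal B)|f|^2\le d\exp(-\beta)$. The first bound, (6), and the maximum modulus principle force $|f|^2>2^{-\beta}$ somewhere on the second circle. Hence $\Pr(\mathcal B)\le d\,2^\beta\exp(-\beta)\le\delta/2$. A scalar noise bound uses the remaining $\delta/2$.

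**Corollary 2** (Decision regret; Anonymous, 2026, Corollary 3)**.** *On the event (8),*

$$F(S^\star)-F(\widehat S)\ \le\ F(S^\star)-R(\widehat S,\widehat r)\ \le\ \eta+2r_m(\delta).$$

## 6 EXAMPLES AND COMPARISON

Two examples explain the construction, and a table compares it with earlier routes. The proofs do not depend on this section.

### 6.1 WHAT THE POLYNOMIAL MEASURES

**Orthogonal features give a generating function.** Let the features be the standard basis vectors and let $\pi$ be uniform, with $L=d$. Then $P_m(\zeta)=\operatorname{diag}(\zeta^{n_1},\dots,\zeta^{n_d})$, where $n_j$ counts the draws of feature $j$. Take $v$ to be a least-sampled basis vector. Then $f$ is the probability generating function of the smallest count, conditioned to be below $\beta$. The inequality $f(\zeta)>\zeta^\beta$ is immediate for $0<\zeta<1$, and the proof reduces to the scalar Chernoff bound with a union bound.

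**Noncommuting features can give negative coefficients.** Let $A_1,A_2$ project onto $(1/2,\pm\sqrt3/2)^\top$. The smallest eigenvalue of $A_1+A_2$ has eigenvector $v=(1,0)^\top$, and

$$v^\top P_2(\zeta)v=(3+6\zeta-\zeta^2)/8.$$

This is not a probability generating function, but its modulus is still at most one on the unit circle. The maximum modulus principle lets this weaker property stand in for positivity of the coefficients.

### 6.2 WHAT THE PROOF REMOVES

Table 1: **Ingredients needed to control the Gram matrix.** The scalar noise step is the same for every route.

| Route | Object studied | Main ingredients |
|---|---|---|
| Anonymous (2026), through Tropp (2012) | Trace exponential | Lieb's concavity theorem; operator monotonicity of the logarithm; monotonicity of the trace exponential |
| Ahlswede & Winter (2002) | Trace exponential | Golden–Thompson, classically proved by a trace inequality for matrix powers and a Lie–Trotter limit; a moment recursion |
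| Mackey et al. (2014) | Trace exponential and its derivative | Exchangeable-pair identity; Klein and mean value trace inequalities; a conditional variance bound; a differential inequality |
| This paper | One scalar polynomial | A second-moment recursion; the maximum modulus principle |

**The constants are preserved.** Theorem 4.1 of Mackey et al. (2014), applied to $\sum_t(A_t-I/L)$ with their parameters $c=1/2$ and $v=m/L$, gives $\Pr(\mathcal B)\le d\exp(-m/(8L))$. This is the estimate SparseBank uses. Our bound $d\,2^\beta\exp(-\beta)$ is slightly smaller and equals that of Tropp (2012, Corollary 5.2) at relative deviation $1/2$. Like Tropp's bound, it allows the constant $8$ in (7) to be replaced by $2/(1-\log2)<6.52$.

## 7 LIMITATIONS

The recursion uses a scalar lower bound on the mean of each summand, which (3) supplies. It does not recover Tropp's bound for differently distributed summands, where only the sum of the means is controlled. Theorem 1 does not need that generality.

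The noise step and the decision argument are standard and follow Anonymous (2026); we include them for completeness. We do not revisit that paper's lower bound or experiments.

## 8 CONCLUSION

Uniform completion can be proved at full strength without a matrix concentration theorem as input. Averaging over the failure event absorbs the sample-dependent direction into a scalar polynomial. Two elementary bounds on that polynomial then give the required probability.

## AI USE STATEMENT

An AI system developed the argument and wrote this paper. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

Section 4 and Appendix A contain the whole argument. No step relies on computation.

## A COMPLETE PROOFS

### A.1 Notation and one classical fact

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $x^*$ for the conjugate transpose.

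We use the maximum modulus principle in this form: *if $h$ is entire and nonconstant, then $|h|$ has no local maximum.* To recall why, expand $h(s_0+s)=a_0+a_ks^k+O(|s|^{k+1})$ with $k\ge1$ and $a_k\neq0$. Then take $s$ small, in a direction for which $a_ks^k$ has the argument of $a_0$. Any direction works if $a_0=0$.

### A.2 The Gram matrix

**Lemma 3** (Probability of a small Gram matrix)**.** *For every $m\ge1$,*

$$\Pr(\mathcal B)\le d\,2^\beta\exp(-\beta)\le d\exp\Big(-\frac{m}{8L}\Big).$$

*Proof.* Assume $\Pr(\mathcal B)>0$, and let $f$ be the polynomial (5). For $a\in[0,1]$, convexity of $|\cdot|^2$ gives $|1-a+a\zeta|^2\le1-a+a|\zeta|^2$. Expanding $x\in\mathbb C^d$ in an orthonormal eigenbasis of $A_t$ therefore gives

$$\big\|\big(I+(\zeta-1)A_t\big)x\big\|^2\le\|x\|^2-(1-|\zeta|^2)\,x^*A_tx. \tag{9}$$

*Outer circle.* If $|\zeta|=1$, then (9) makes every factor of $P_m(\zeta)$ a contraction. Hence $|f(\zeta)|\le1$.

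*Inner circle.* Fix $\zeta$ with $|\zeta|^2=1/2$. Apply (9) to the columns of $P_{t-1}(\zeta)$, which are independent of $A_t$. Since $\mathbb EA_t=I/L$,

$$\mathbb E\|P_t(\zeta)\|_F^2\le\Big(1-\frac1{2L}\Big)\mathbb E\|P_{t-1}(\zeta)\|_F^2.$$

We have $\|P_0\|_F^2=d$, and $|v^\top P_mv|\le\|P_m\|_F$ for every unit vector $v$, however it depends on the sample. Jensen's inequality, applied given $\mathcal B$, yields

$$\Pr(\mathcal B)\,|f(\zeta)|^2\le\mathbb E\big[\mathbf 1_{\mathcal B}\|P_m(\zeta)\|_F^2\big]\le d\Big(1-\frac1{2L}\Big)^m\le d\exp(-\beta). \tag{10}$$

*Between the circles.* Let $g(\zeta)=|f(\zeta)|/|\zeta|^\beta$ for $\zeta\ne0$. Then $g(\exp s)=|h(s)|$, where $h(s)=\exp(-\beta s)f(\exp s)$ is entire. By (6),

$$h(0)=1,\qquad h'(0)=f'(1)-\beta<0.$$

So $h$ is nonconstant, and $g>1$ at real points just below $1$. Consider the maximum of $g$ on the compact annulus $1/2\le|\zeta|^2\le1$. It exceeds $1$, so it is not attained on the outer circle. By the maximum modulus principle for $h$, it is not attained in the interior. It is therefore attained at a point $\zeta_0$ of the inner circle, where

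$$|f(\zeta_0)|^2>|\zeta_0|^{2\beta}=2^{-\beta}.$$

The point $\zeta_0$ is deterministic because $f$ is, so (10) applies to it. This proves the first inequality. The second follows from $1-\log2>1/4$ and $\beta=m/(2L)$. □

### A.3 Uniform completion

*Proof of Theorem 1.* Lemma 3 and (7) give $\Pr(\mathcal B)\le\delta/2$. Condition on a sample $E_{1:m}$ outside $\mathcal B$. Then $V\succeq\frac m2\Sigma\succ0$ and $X^\dagger=V^{-1}X^\top$. Since $Y=X\theta^\star+\xi$, every edge satisfies

$$\widehat\mu_e-\mu_e=b_e^\top\xi,\qquad b_e:=XV^{-1}z_e,\qquad \|b_e\|^2=z_e^\top V^{-1}z_e\le\frac{2L}{m}.$$

If $\sigma=0$, then (2) forces $\xi=0$ almost surely, and all errors vanish. Otherwise, conditional independence and (2) give

$$\mathbb E[\exp(\lambda b_e^\top\xi)\mid E_{1:m}]\le\exp(\lambda^2\sigma^2L/m).$$

Write $r_m=r_m(\delta)$. Markov's inequality with $\lambda=\pm mr_m/(2\sigma^2L)$ gives

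$$\Pr\big(|b_e^\top\xi|>r_m\mid E_{1:m}\big)\le2\exp\Big(-\frac{mr_m^2}{4\sigma^2L}\Big)=\frac{\delta}{2M}.$$

Sum over the $M$ edges, average over the samples outside $\mathcal B$, and add $\Pr(\mathcal B)$. The probability that (8) fails is at most $\delta$. □

### A.4 Decisions

*Proof of Corollary 2.* The first inequality holds because $F(\widehat S)\ge R(\widehat S,\widehat r)$. On the event (8), we have $|\widehat R-R|\le r_m$ for every bank and route, and hence $|\widehat F-F|\le r_m$ for every bank. Since $\widehat R(\widehat S,\widehat r)=\widehat F(\widehat S)$,

$$R(\widehat S,\widehat r)\ge\widehat F(\widehat S)-r_m\ge\widehat F(S^\star)-\eta-r_m\ge F(S^\star)-\eta-2r_m.\qquad\square$$
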